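# BBP Phase Transition for Arbitrary Noise and a Diverging Number of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal becomes visible in the spectrum of a noisy matrix when its singular values detach from those of the noise. We study $p\times q$ matrices $W=W_0+M$ whose signal $W_0$ has one nonzero singular value of multiplicity $r$ and randomly oriented singular vectors. For Gaussian noise, Forner, Maloney and Rosenow found that the critical signal exceeds the Baik–Ben Arous–Péché (BBP) value by a multiple of $(r/q)^{1/3}$, when $q\to\infty$ is taken before $r/q\to0$. We determine the exact phase boundary at small rank ratio for every compactly supported noise law with a positive BBP threshold. The $1/3$ law holds if and only if the noise has a square-root edge. Every exponent in $(0,1/2]$ occurs, and the critical signal can lie below the BBP value. We then remove the order of limits: under a regularity condition at the noise edge, we obtain the sharp threshold and the size of the gap for $1\ll r\ll q$. For Gaussian noise this covers every such sequence of ranks.

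## I. Introduction

Spectral methods estimate a signal by keeping the leading singular values of a data matrix. The cut between retained and discarded values is stable when it falls into a gap of the spectrum. It is therefore useful to know how strong a signal must be to open such a gap.

For a signal of fixed rank, Random Matrix Theory answers this question through the BBP transition [2, 3]. Outliers leave the noise bulk once the signal strength $\vartheta$ exceeds a value $\vartheta_0$ set by the noise. If the rank $r$ grows with the dimensions $p\ge q$, the outliers form a band, and the gap has to open between this band and the bulk.

Forner, Maloney and Rosenow [1] studied this problem for Gaussian noise of variance $\sigma^2/p$. With $\mathcal A=p/q$ and $\tilde r=r/q$, they derived from the limiting density that

$$\frac{\vartheta_{\rm crit}^2}{\sigma^2}-\frac1{\sqrt{\mathcal A}}=\frac32\,\frac{(1+\sqrt{\mathcal A})^{2/3}}{\mathcal A^{5/6}}\,\tilde r^{1/3}+O(\tilde r^{2/3}),\tag{1}$$

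and suggested that the exponent is universal. Their derivation uses a quartic equation special to white noise. It also keeps $\tilde r$ fixed as $q\to\infty$, so it does not describe ranks such as $\sqrt q$ or $\ln q$, which leave no trace in the limiting density.

Here we lift both restrictions. We express the critical signal for arbitrary noise through two rank-one quantities, the position of an outlier and its overlap with the signal. We also prove that the same thresholds govern finite matrices throughout the range $1\ll r\ll q$.

Several neighboring regimes are well understood. At fixed rank, the critical fluctuations are known [4], and the overlap can jump at the threshold when the noise density vanishes quickly at its edge [3, 5]. Outliers of sublinear rank were located in Refs. [6, 7] and, for rectangular matrices with general noise, by Shmalo [8]. These results do not determine where the gap opens inside the shrinking critical window. At fixed $\tilde r$ and for independent entries, the limiting law, exact separation and the splitting of the spectrum are treated in Refs. [9–11].

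Apart from Ref. [1], the closest work concerns complex determinantal models. Adler, Ferrari and van Moerbeke [12] found the scales $r^{1/3}$ and $r^{2/3}$, together with Pearcey statistics, by sending first the dimension and then $r$ to infinity. Bertola et al. [13] studied a critical external source of slowly growing rank. Our results add three things. First, we classify the scaling laws by the noise edge and prove a converse that identifies the universality class of Eq. (1). Second, we show that extensive rank can lower the threshold. Third, we find the limiting gap for real rectangular matrices in the joint limit, with no condition on the growth of $r$ in the Gaussian case beyond $1\ll r\ll q$.

## II. Model

Fix $\mathcal A=p/q\ge1$, put $c=1/\mathcal A$, and let

$$W=M+\vartheta\,UV^{\top}.$$

The matrices $U\in\mathbb R^{p\times r}$ and $V\in\mathbb R^{q\times r}$ are Haar distributed with orthonormal columns, and $M,U,V$ are independent. The noise $M$ may be deterministic. If its law is invariant under left and right rotations, as in Ref. [1], then $U$ and $V$ may be deterministic instead. We write $s_1\ge s_2\ge\cdots$ for singular values.

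Let $\mu$ be the limiting singular-value law of $M$, with compact support and upper edge $E>0$. Define

$$m(x)=\int\frac{s^2\,\mathrm d\mu(s)}{x^2-s^2},\qquad T(m)=(1+m)(1+cm),\qquad \tau=\frac{T'}{T},\qquad \theta(x)=\frac{x}{\sqrt{T(m(x))}}.$$

A rank-one signal of strength $\theta(x)$ creates an outlier at $x>E$ [3]. We assume throughout that $m_0:=m(E+)<\infty$, which says that the BBP threshold $\vartheta_0:=\theta(E+)$ is positive. We set

$$\tau_0=\tau(m_0),\qquad f(u)=\ln\frac{\theta(E(1+u))}{\vartheta_0}.$$

The squared overlaps of the outlier's right and left singular vectors with the signal are $(1+m)\theta/(x\theta')$ and $(1+cm)\theta/(x\theta')$ [3]. Their harmonic mean, with weights $1$ and $c$, is

$$\beta(x)=\frac{(1+c)\,\theta(x)}{\tau(m)\,x\,\theta'(x)}=\frac{1+c}{\tau(m)\,[1+\tau(m)\,\ell]},\qquad \ell=\int\frac{x^2s^2\,\mathrm d\mu(s)}{(x^2-s^2)^2}.\tag{2}$$

Jensen's inequality gives $\ell\ge m(1+m)$, whence $\tau(1+\tau\ell)\ge1+c+cm/(1+cm)$. Thus $\beta$ stays away from $1$ on bounded subsets of $(E,\infty)$, and $\beta_0:=\beta(E+)$ exists in $[0,1)$. This number is the jump of the overlap at the BBP point. It is positive exactly when $\int(E-s)^{-2}\mathrm d\mu(s)<\infty$.

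## III. Outliers for Arbitrary Noise

We begin with the order of limits used in Ref. [1]. At fixed $\tilde r$, the singular values of $W$ have a limiting law $\rho$. We call $\rho$ *split* if $\rho((x,\infty))=\tilde r$ for some $x>0$ outside its support. Since a general noise law may have gaps of its own, we define

$$\vartheta_{\rm crit}=\sup\{\vartheta:\rho\text{ is not split}\}.$$

**Theorem 1.** *For every noise law $\mu$ as above and all sufficiently small $\tilde r$,*

$$\vartheta_{\rm crit}=\inf\ \theta(\xi)\sqrt{\frac{n\,T(-n)}{n-\tilde r}},\tag{3}$$

*where the infimum runs over $\xi>E$ and $\tilde r<n<\tilde r^{2/5}$ such that*

$$\frac{\beta(\xi)}{1+c}>\frac1{H(n)}+\frac1{\tau(m(\xi))}-\frac1{\tau(m(\xi)-n)},\qquad H(n):=\tau(-n)+\frac{\tilde r}{n(n-\tilde r)}.\tag{4}$$

*As $\tilde r\to0$,*

$$\frac{\vartheta_{\rm crit}}{\vartheta_0}-1\sim\inf_{\xi>E}\left\{\ln\frac{\theta(\xi)}{\vartheta_0}+\frac12\sqrt{\frac{(1+c)\tilde r}{\beta(\xi)}}\right\}\qquad\text{if }\beta_0=0,\tag{5}$$

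$$\frac{\vartheta_{\rm crit}}{\vartheta_0}-1=\frac{1-2\beta_0}{2\sqrt{\beta_0(1-\beta_0)}}\sqrt{(1+c)\tilde r}+o(\sqrt{\tilde r})\qquad\text{if }\beta_0>0.\tag{6}$$

No density or edge regularity is assumed. The proof parametrizes the real solutions of the self-consistency equations by $\xi$. As in the work of Silverstein and Choi [14], a gap corresponds to an interval on which the spectral variable increases, and this is condition (4). Appendix A proves Eq. (3), and Appendix B derives the asymptotics and the following consequence. For $0<\alpha<1$, let

$$t_\alpha=\min_{w>0}\Bigl[w+\sqrt\alpha\,w^{-\frac{1-\alpha}{2\alpha}}\Bigr]=\frac{1+\alpha}{1-\alpha}\left(\frac{(1-\alpha)^2}{4\alpha}\right)^{\frac\alpha{1+\alpha}},\tag{7}$$

so that $t_{1/2}=3/2$.

**Corollary 2.** *For $\alpha,B>0$, consider the edge condition*

$$\mu\bigl([E(1-u),E]\bigr)\sim B\,u^{1+\alpha}\qquad(u\downarrow0).\tag{8}$$

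*(a) For $\alpha<1$, condition (8) holds if and only if*

$$\frac{\vartheta_{\rm crit}}{\vartheta_0}-1\sim\frac{t_\alpha\tau_0}{4}\left(\frac{\pi(1+\alpha)B}{\sin\pi\alpha}\right)^{\frac1{1+\alpha}}\tilde r^{\frac{\alpha}{1+\alpha}}.\tag{9}$$

*(b) For $\alpha=1$, it implies $\vartheta_{\rm crit}/\vartheta_0-1\sim\frac{\tau_0}4\sqrt{B\,\tilde r\ln(1/\tilde r)}$.*

*(c) For $\alpha>1$, it implies $\beta_0>0$ and hence Eq. (6).*

The shift is therefore asymptotic to a positive multiple of $\tilde r^{1/3}$ precisely for square-root edges, $\alpha=1/2$. For the Marchenko–Pastur law, Eq. (9) gives the leading term of Eq. (1).

Equation (6) changes sign at $\beta_0=1/2$. If the overlap jumps by more than one half, a band of signals detaches at a strength where a single signal produces no outlier. An example is the density $(1+\alpha)(1-s)^\alpha$ on $[0,1]$ with $\alpha\ge3$. Here $\ell(1)\le2/[\alpha(\alpha-1)]\le1/3$, so Eq. (2) gives $\beta_0\ge3/5$ for every aspect ratio.

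## IV. Intermediate Ranks

We now let $r\to\infty$ and $\tilde r\to0$ simultaneously. Suppose that $f$ is regularly varying with index $\gamma\in(0,1]$, meaning $f(\lambda u)/f(\lambda)\to u^\gamma$ as $\lambda\downarrow0$. Under condition (8) this holds with $\gamma=\min(\alpha,1)$. Define a spectral scale $\kappa$ and a signal scale $\delta$ by

$$\delta=f(\kappa),\qquad 4\kappa\delta=\tau_0\,\tilde r.\tag{10}$$

Let $m_q$ be the function $m$ computed from the empirical law of $M$. We require the noise to follow $\mu$ on the scale $\kappa$: in probability,

$$s_1(M)=E+o(\kappa),\qquad (m_q-m)\bigl(E(1+\kappa u)\bigr)=o(\delta)\quad\text{for each }u\text{ with }\operatorname{Im}u>0.\tag{11}$$

For example, let the singular values of $M$ be the quantiles of $\mu$, with $s_1(M)=E$. Integration by parts gives $m_q-m=O(1/(q\kappa))=O(\delta/r)$, so condition (11) holds for every diverging rank.

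**Theorem 3.** *Let $r\to\infty$ and $r/q\to0$. Assume that $f$ is regularly varying with index $\gamma\in(0,1]$ and that condition (11) holds. If $\vartheta=\vartheta_0[1+t\delta+o(\delta)]$ with $t\in\mathbb R$, then*

$$\frac{s_r(W)-s_{r+1}(W)}{E\kappa}\longrightarrow\mathcal G(t)\qquad\text{in probability}.$$

*The limit vanishes for $t\le t_c$. For $t>t_c$ it is positive, and*

$$\gamma<1:\qquad t_c=t_\gamma,\qquad \mathcal G(t)=\int_0^t\Bigl[\frac{w^{1/\gamma-1}}{\gamma}-\frac1{(t-w)^2}\Bigr]_+\mathrm dw,\tag{12}$$

$$\gamma=1:\qquad t_c=\frac{1-2\beta_0}{\sqrt{1-\beta_0}},\qquad \mathcal G(t)=t-2\sqrt{1-\beta_0}+\frac2{t+\sqrt{t^2+4\beta_0}}.\tag{13}$$

We outline the argument and give the details in Appendices C and D. A single singular value inside the gap would change its size, so we need exact counts. As in Refs. [7, 8], we express a count through the inertia of a quadratic form. Near the threshold the relevant level may lie inside the noise spectrum, and the fluctuating part of the form is as large as its mean. We reduce the form to a Gaussian block matrix and follow its inverse along a Brownian interpolation, using the method of characteristics [15]. With probability $1-O(1/r)$, no eigenvalue crosses zero along the way. Unlike the general spectral bounds of Ref. [16], this estimate contains no logarithm of the dimension, which allows $r$ to diverge arbitrarily slowly.

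## V. White Noise

Appendix E verifies condition (11) for independent entries. This turns Eq. (1) into a statement about individual singular values.

**Corollary 4.** *Let $M$ have independent $N(0,\sigma^2/p)$ entries, and let $W_0$ be any deterministic matrix of rank $r$ whose nonzero singular values equal $\vartheta$. Suppose that $r\to\infty$, $r/q\to0$, and*

$$\frac{\vartheta^2}{\sigma^2}=\frac1{\sqrt{\mathcal A}}+[t+o(1)]\,\frac{(1+\sqrt{\mathcal A})^{2/3}}{\mathcal A^{5/6}}\,\tilde r^{1/3}.$$

*Then, in probability,*

$$\frac{s_r(W)-s_{r+1}(W)}{\sigma\,\tilde r^{2/3}}\longrightarrow\frac{(1+\sqrt{\mathcal A})^{1/3}}{2\mathcal A^{2/3}}\int_0^{\max(t,0)}\Bigl[2w-\frac1{(t-w)^2}\Bigr]_+\mathrm dw.$$

*The limit is positive if and only if $t>3/2$. The same holds if the entries of $\sqrt p\,M$ are i.i.d. with a fixed centered law of variance $\sigma^2$ and all moments finite, provided that $U,V$ are Haar distributed and $r\ge q^{a}$ for some $a>0$.*

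At $r=1$ the two scales reduce to the familiar $q^{-1/3}$ and $q^{-2/3}$ of the finite-rank transition. A single gap function thus describes all ranks between the finite and the extensive regime.

## VI. Discussion

The onset of spectral splitting is determined by the rank-one theory of the same noise. When the overlap grows continuously from zero, the threshold rises with an exponent that encodes the noise edge. When the overlap jumps, the natural scale is $\sqrt{\tilde r}$, and the size of the jump decides the direction of the shift.

We have treated one degenerate signal and the leading order of the gap. Fluctuations at $t=t_c$, and deterministic signal directions in non-invariant noise, are not covered by our results.

## References

[1] N. Forner, A. Maloney, and B. Rosenow, *BBP phase transition for an extensive number of outliers*, arXiv:2511.18501.

[2] J. Baik, G. Ben Arous, and S. Péché, Ann. Probab. **33**, 1643 (2005).

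[3] F. Benaych-Georges and R. R. Nadakuditi, J. Multivariate Anal. **111**, 120 (2012).

[4] A. Bloemendal and B. Virág, Ann. Probab. **44**, 2726 (2016).

[5] D. Bocchi, G. Biroli, C. Cammarota, and F. Ricci-Tersenghi, *Discontinuous BBP transitions*, arXiv:2604.27992.

[6] S. Péché, Probab. Theory Relat. Fields **134**, 127 (2006).

[7] J. Huang, *Mesoscopic perturbations of large random matrices*, arXiv:1412.4193.

[8] Y. Shmalo, *Mesoscopic rectangular spikes under subspace local laws*, arXiv:2608.19594.

[9] R. B. Dozier and J. W. Silverstein, J. Multivariate Anal. **98**, 678 and 1099 (2007).

[10] M. Capitaine, arXiv:1301.3940.

[11] I. D. Landau, G. C. Mel, and S. Ganguli, Phys. Rev. E **108**, 054129 (2023).

[12] M. Adler, P. L. Ferrari, and P. van Moerbeke, Ann. Probab. **38**, 714 (2010).

[13] M. Bertola, R. Buckingham, S.-Y. Lee, and V. U. Pierce, arXiv:1011.4983.

[14] J. W. Silverstein and S.-I. Choi, J. Multivariate Anal. **54**, 295 (1995).

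[15] P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab. **24** (2019).

[16] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Invent. Math. **234**, 419 (2023).

[17] F. Benaych-Georges, Probab. Theory Relat. Fields **144**, 471 (2009).

[18] Z. Fan and I. M. Johnstone, Ann. Statist. **47**, 2855 (2019).

[19] S. T. Belinschi, T. Mai, and R. Speicher, J. Reine Angew. Math. **732**, 21 (2017).

[20] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation* (Cambridge, 1987), Sec. 1.7.

[21] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-Gaussian concentration*, Electron. Commun. Probab. **18** (2013).

[22] I. M. Johnstone, Ann. Statist. **29**, 295 (2001).

[23] P. Bourgade, K. Mody, and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[24] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin, *Isotropic local laws for sample covariance and generalized Wigner matrices*, Electron. J. Probab. **19** (2014).

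## Appendix A: Details on the Phase Boundary

In the appendices we write $\varepsilon=\tilde r$. Except in Appendix E, we rescale so that $E=1$.

*a. Self-consistency equations.* The dilation of a matrix $M$ is $\mathcal M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. After a common random rotation, the dilations of noise and signal converge to operators $\mathsf m,\mathsf s$ that are free over the algebra $\mathbb C^2$ of block scalars [17, 18]. The normalized block traces of $(\omega-\mathsf m)^{-1}$ are

$$G_M(\omega)=\Bigl(\frac{1+cm}{\omega_1},\frac{1+m}{\omega_2}\Bigr),\qquad m=m(\sqrt{\omega_1\omega_2}).\tag{A1}$$

The same formula defines $G_S$, with $m$ replaced by $\varepsilon\vartheta^2/(\omega_1\omega_2-\vartheta^2)$. Let $G(z)$ be the corresponding pair for $(z-\mathsf m-\mathsf s)^{-1}$, so that $G_2(z)=\int z(z^2-s^2)^{-1}\mathrm d\rho(s)$.

We use the subordination theorem [19, Theorem 2.2]. For $\operatorname{Im}z>0$ there are analytic pairs $\omega(z),\varpi(z)$, whose components have imaginary part at least $\operatorname{Im}z$, such that componentwise

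$$G=G_M(\omega)=G_S(\varpi),\qquad\omega+\varpi=z+1/G.\tag{A2}$$

This is the only solution with $\operatorname{Im}\omega_1,\operatorname{Im}\omega_2>0$.

Let $\mathsf{tr}$ denote the limit of $q^{-1}\operatorname{Tr}$. A standard consequence of Eq. (A2) is

$$\mathsf{tr}\ln(z-\mathsf m-\mathsf s)=\mathsf{tr}\ln(\omega-\mathsf m)+\mathsf{tr}\ln(\varpi-\mathsf s)-\mathsf{tr}\ln(1/G).\tag{A3}$$

Indeed, both sides have derivative $\mathsf{tr}\,G$, and their difference vanishes as $z\to\mathrm i\infty$.

*b. Real solutions.* Put $k(n)=\frac12\ln[nT(-n)/(n-\varepsilon)]$. Since $k'=-H/2$, this function decreases from $+\infty$ to $-\infty$ on $(\varepsilon,1)$. For given $\vartheta$, the equation $\theta(\xi)e^{k(n)}=\vartheta$ therefore defines an increasing analytic function $n(\xi)$ on $\xi>1$. With $m=m(\xi)$, set

$$x=\Phi(\xi):=\theta(\xi)\sqrt{T(m-n)},\qquad G=\Bigl(\frac{1+c(m-n)}x,\frac{1+m-n}x\Bigr),$$

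$$\omega=\Bigl(\frac{1+cm}{G_1},\frac{1+m}{G_2}\Bigr),\qquad\varpi=\Bigl(\frac{1-cn}{G_1},\frac{1-n}{G_2}\Bigr).$$

All components are positive. They satisfy $\omega_1\omega_2=\xi^2$ and $\varpi_1\varpi_2=\vartheta^2(1-\varepsilon/n)$, so they solve Eq. (A2) at $z=x$.

With $\lambda=\ln\theta(\xi)$, we have $\mathrm dn/\mathrm d\lambda=2/H$ and, by Eq. (2), $\mathrm dm/\mathrm d\lambda=2\beta/(1+c)-2/\tau(m)$. Hence

$$\frac{\mathrm d\ln\Phi}{\mathrm d\lambda}=1+\tau(m-n)\Bigl[\frac\beta{1+c}-\frac1{\tau(m)}-\frac1H\Bigr],$$

and $\Phi'(\xi)>0$ is equivalent to condition (4).

Suppose that $\Phi'(\xi)>0$. Then $\omega_2=x/[1-n/(1+m)]$ has positive derivative in $x$, because $n$ increases and $m$ decreases. The same holds for $\omega_1$. Continued to nearby $z$ in the upper half-plane, our solution thus has $\operatorname{Im}\omega_j>0$ and is the subordination solution. It follows that $G$ is real and analytic near $x$, so $x\notin\operatorname{supp}\rho$.

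Now take imaginary parts in Eq. (A3) as $z\to x$. The operators $\omega-\mathsf m$ and $1/G$ are positive. The negative spectral projection of $\varpi-\mathsf s$ has trace $\varepsilon$, because $0<\varpi_1\varpi_2<\vartheta^2$. Thus $\rho((x,\infty))=\varepsilon$, and $\rho$ is split.

*c. Edges of the gap.* Let $(\xi_-,\xi_+)$ be a bounded component of $\{\Phi'>0\}$. We claim that both points $\Phi(\xi_\pm)$ lie in $\operatorname{supp}\rho$. Suppose one of them does not. Near that point $G$ is analytic with positive components. Equation (A2) gives

$$0\le\operatorname{Im}(\omega_j-z)\le\operatorname{Im}(1/G_j-z).$$

By reflection, $\omega_j$ extends analytically across the real axis, with $\omega_j'\ge1$. Then $\xi(z)=\sqrt{\omega_1\omega_2}$ is real analytic with positive derivative.

If $\xi_\pm>1$, the identity $\Phi(\xi(z))=z$ contradicts $\Phi'(\xi_\pm)=0$. If the endpoint is $\xi_-=1$, the identity $m(\xi(z))=\omega_2G_2-1$ continues $m$ through $1$ with real values. By Stieltjes inversion this contradicts $1\in\operatorname{supp}\mu$. The claim follows.

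*d. Proof of Eq. (3).* Put $n_1=\varepsilon^{2/5}$. Call the pairs in Eq. (3) admissible, and let $\vartheta_*$ be the infimum. For any fixed $\xi$, the pair $(\xi,\varepsilon^{3/4})$ is admissible when $\varepsilon$ is small, and $k(\varepsilon^{3/4})\to0$. Hence $\limsup_{\varepsilon\to0}\vartheta_*\le\vartheta_0$.

On $(-1,\infty)$ we have

$$(1/\tau)'(m)=\frac{(1+m)^2+(\mathcal A+m)^2}{(1+\mathcal A+2m)^2}\in(0,1).$$

The difference $1/\tau(m)-1/\tau(m-n)$ therefore lies in $[0,n]$ and increases with $n$. Also $H'(n)\le O(1)-2\varepsilon/n^3<0$ for $n\le n_1$ and small $\varepsilon$. Admissibility thus persists when $n$ decreases. Since $k(n)\to\infty$ as $n\downarrow\varepsilon$, every $\vartheta>\vartheta_*$ arises from an admissible pair and gives a split law.

It remains to show that $\rho$ is not split at $\vartheta_*$. Note that $k(n_1)\to0$ and $H(n_1)\to1+c$. For $\vartheta\le2\vartheta_0$, the inequality $n(\xi)\le n_1$ therefore forces $\xi\le\xi_1:=\theta^{-1}(3\vartheta_0)$. Since $\beta$ stays away from $1$ on $(1,\xi_1]$, we have $\Phi'<0$ where $n(\xi)=n_1$. A component of $\{\Phi'>0\}$ that meets $\{n<n_1\}$ is thus contained in that set.

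Let $L(\vartheta)$ be the length of the interval $\{x>0:\rho((x,\infty))=\varepsilon\}$. By part c, for $\vartheta_*<\vartheta\le2\vartheta_0$,

$$L(\vartheta)\le\int_1^{\xi_1}[\Phi'(\xi)]_+\,\mathbf 1_{n(\xi)<n_1}\,\mathrm d\xi.$$

The integrand is bounded by the integrable function $\theta'\sqrt{T(m_0)}$. The infimum in Eq. (3) is not attained, because the admissible set is open and $k$ is strictly decreasing. The integrand therefore tends to zero pointwise as $\vartheta\downarrow\vartheta_*$. Weyl's inequality makes $L$ continuous, so $L(\vartheta_*)=0$. This proves $\vartheta_{\rm crit}=\vartheta_*$. ∎

## Appendix B: Scaling Laws at Small Rank Ratio

*a. Proof of Eqs. (5) and (6).* Let $v(\xi)=(1+c)(1-\beta)/\beta$, which is bounded away from zero near $\xi=1$. If $n\to0$ and $\varepsilon/n\to0$, then

$$2k(n)=[1+o(1)]\frac\varepsilon n-[1+c+o(1)]\,n,\qquad H(n)=1+c+o(1)+[1+o(1)]\frac{\varepsilon}{n^2}.\tag{B1}$$

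For the lower bound, choose admissible pairs for which $\ln[\theta(\xi)/\vartheta_0]+k(n)$ is within $\varepsilon$ of its infimum. The sum has nonpositive upper limit, the first term is positive, and $k(n)\ge k(n_1)\to0$. Hence $\xi\to1$ and $k(n)\to0$, which forces $\varepsilon/n\to0$. Condition (4) implies $H>1+c+v$. By Eq. (B1), $n\le[1+o(1)]\sqrt{\varepsilon/v}$, and so

$$2k(n)\ge\sqrt\varepsilon\,\Bigl([1-o(1)]\sqrt v-\frac{1+c}{\sqrt v}\Bigr).\tag{B2}$$

For the upper bound, take any $\xi\to1$ with $\varepsilon v(\xi)\to0$. Fix $h>0$ and put $n=\sqrt{\varepsilon/[(1+2h)v]}$. Eventually $H\ge1+c+(1+h)v$, so $\beta/(1+c)-1/H\ge c_h/v$ with $c_h>0$. Since $nv\to0$, the pair is admissible. It gives equality in Eq. (B2) up to an error $[O(h)+o(1)]\sqrt{\varepsilon v}$, and $h$ is arbitrary.

If $\beta_0>0$, choose $\xi=1+\varepsilon$ to obtain Eq. (6). If $\beta_0=0$, then $v\sim(1+c)/\beta\to\infty$, and Eq. (B2) gives the lower bound in Eq. (5). The infimum in Eq. (5) tends to zero, so its near-minimizers satisfy $\xi\to1$ and $\varepsilon v\to0$. Using them gives the upper bound. ∎

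*b. Proof of Corollary 2.* Part (c) follows from the criterion for $\beta_0>0$ in Sec. II. In the other parts $\beta_0=0$. This follows from condition (8) directly, and from Eq. (9) by comparison with Eq. (6). Put

$$F(u)=\frac{\tau_0}4\int\Bigl[\frac1{1-s}-\frac1{1+u-s}\Bigr]\mathrm d\mu(s),\qquad e=\frac{\tau_0\varepsilon}4.$$

The function $F$ is increasing and concave. Since $\ell$ diverges at the edge, Eq. (2) gives $f'\sim F'$ and $(1+c)/\beta\sim\tau_0F'$. Equation (5) becomes

$$\frac{\vartheta_{\rm crit}}{\vartheta_0}-1\sim\inf_{u>0}\Bigl[F(u)+\sqrt{eF'(u)}\Bigr].\tag{B3}$$

For $\alpha<1$, Karamata's theorem for Stieltjes transforms [20], taken at the origin, states that condition (8) is equivalent to

$$F'(u)\sim\alpha B_1u^{\alpha-1},\qquad B_1=\frac{\pi(1+\alpha)\tau_0B}{4\sin\pi\alpha}.\tag{B4}$$

If this holds, the infimum in Eq. (B3) is asymptotic to $t_\alpha B_1^{1/(1+\alpha)}e^{\alpha/(1+\alpha)}$, which is Eq. (9).

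Conversely, assume Eq. (9). Write $\sqrt{F'}=g\circ F$ with $g$ decreasing. The pure power $B_1u^\alpha$ corresponds to $g_0(w)=\sqrt\alpha\,B_1^{1/(2\alpha)}w^{-d}$, where $d=(1-\alpha)/(2\alpha)$. For $\lambda\downarrow0$, choose $e$ so that $\sqrt e\,g_0(\lambda)=\lambda/d$. Our assumption then reads

$$\inf_w\Bigl[w+\frac{g(\lambda w)}{d\,g_0(\lambda)}\Bigr]\longrightarrow1+\frac1d.$$

Taking $w=1$ gives $\liminf g/g_0\ge1$. The function $w+w^{-d}/d$ attains its minimum $1+1/d$ only at $w=1$. Near-minimizers $w_\lambda$ must therefore satisfy $w_\lambda\to1$ and $g(\lambda w_\lambda)/g_0(\lambda)\to1$. Monotonicity of $g$ gives $\limsup g/g_0\le(1+h)^d$ for every $h>0$. Thus $g\sim g_0$, or equivalently $(F^{1/\alpha})'\to B_1^{1/\alpha}$. Integration yields Eq. (B4), and hence condition (8).

For $\alpha=1$, integration by parts gives $F'(u)\sim\frac12\tau_0B\ln(1/u)$. The choice $u=\sqrt e/\ln(1/e)$ in Eq. (B3) gives the upper bound in (b). A near-minimizer then has $u\le F(u)=O(\sqrt{e\ln(1/e)})$, so $F'(u)\ge[\frac14\tau_0B-o(1)]\ln(1/e)$. This gives the lower bound. ∎

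## Appendix C: Inertia of Gaussian Block Matrices

From here on, $\operatorname{tr}=r^{-1}\operatorname{Tr}$ for matrices of any size, and $n_+$ counts positive eigenvalues.

**Lemma 5.** *Let $K=K_1\oplus K_2$ be an invertible complex diagonal matrix such that*

$$\|K\|\le C_0,\qquad\operatorname{tr}|K|^2\le C_0,\qquad\operatorname{tr}|K_1|^2\,\operatorname{tr}|K_2|^2\le1-1/C_0.$$

*Let $\Gamma$ have independent real standard Gaussian entries, and put*

$$L=\begin{pmatrix}K_1^{-1}+\operatorname{tr}K_2&\Gamma^\top/\sqrt r\\\Gamma/\sqrt r&K_2^{-1}+\operatorname{tr}K_1\end{pmatrix}.$$

*With probability at least $1-C/r$, the matrix $L$ is invertible, $|\operatorname{tr}(L^{-1})_{11}-\operatorname{tr}K_1|\le r^{-1/2}$, and, if $K$ is real, $n_+(L)=n_+(K)$. The constant $C$ depends only on $C_0$.*

*Proof.* Let $P_1,P_2$ be the block projections, and define

$$\mathcal S[A]=\operatorname{tr}(P_2A)P_1+\operatorname{tr}(P_1A)P_2,\qquad A^\sharp=P_1A^\top P_2+P_2A^\top P_1.$$

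The map $\sharp$ does not increase Schatten norms. Let $X_s$ be the symmetric off-diagonal block matrix whose independent entries are Brownian motions of variance $s/r$. Then $\mathrm dX\,A\,\mathrm dX=(\mathcal S[A]+A^\sharp/r)\,\mathrm ds$. The martingale $\int\operatorname{tr}(A\,\mathrm dX)$ has quadratic variation rate at most $2r^{-2}\operatorname{tr}|A|^2$.

Put $L_s=K^{-1}+s\,\mathcal S[K]+X_s$, so that $L_1$ has the law of $L$. For $G=L_s^{-1}$, Itô's formula gives

$$\mathrm dG=-G\,\mathrm dX\,G+G\bigl(\mathcal S[G-K]+G^\sharp/r\bigr)G\,\mathrm ds.\tag{C1}$$

Define

$$g_j=\operatorname{tr}|G|^j,\qquad\chi=\max_a|\operatorname{tr}P_a(G-K)|,\qquad Y_{ab}=\operatorname{tr}(P_aGP_bG^*).$$

The entries of $Y$ are nonnegative and sum to $g_2$. With $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, the equation $\bar Y'=\bar YJ\bar Y$ with $\bar Y_0=Y_0$ has the solution $\bar Y_s=Y_0(1-sJY_0)^{-1}$. It is bounded on $[0,1]$, because $\det(1-sJY_0)\ge1/C_0$.

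Let $C_1=1+\sup_s\sum_{a,b}\bar Y_{ab}$, and stop the process when $g_2=C_1$ or $\chi=r^{-1/2}$. Up to and including this time, $\|G\|^2\le C_1r$, so $L_s$ is invertible. Moreover,

$$\chi g_5\le Cg_4,\qquad g_6\le Cr\,g_4,\qquad g_3^2\le g_2g_4\le Cg_4.$$

We now make three estimates for the stopped process, each from Eq. (C1) and Hölder's inequality.

First, the drift of $g_4$ is at most $C(\chi g_5+g_2g_4+g_3^2+g_6/r)\le Cg_4$. Gronwall's inequality gives $\mathbb E g_4\le C$.

Second, $\operatorname{tr}P_a(G-K)$ starts at zero. Its drift is at most $\chi g_2+g_3/r$ in modulus, and its quadratic variation rate is at most $2g_4/r^2$. The inequalities of Gronwall and Doob give $\mathbb E\sup_s\chi^2\le C/r^2$.

Third, $\mathrm dY=YJY\,\mathrm ds+\mathrm d\mathcal E$, where $\mathcal E$ has drift $O(\chi g_3+g_4/r)$ and quadratic variation rate $O(g_6/r^2)$. Both have expected time integral $O(1/r)$. With probability $1-O(1/r)$, the error $\mathcal E$ thus stays below any prescribed constant. For a small enough constant, Gronwall's inequality gives $|Y_{ab}-\bar Y_{ab}|\le1/8$, and hence $g_2<C_1$.

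With probability $1-O(1/r)$, the process is therefore not stopped on $[0,1]$. For real $K$, the continuous path $L_s$ of invertible symmetric matrices has constant inertia. ∎

## Appendix D: Details on Intermediate Ranks

We prove Theorem 3, writing "w.h.p." for probability tending to one. Equations (2) and (10) give

$$\kappa/\delta\to\tau_0\beta_0/(1+c).\tag{D1}$$

In particular $\kappa=O(\delta)$ and $\sqrt\varepsilon=O(\delta)$. If $\gamma<1$, then $\beta_0=0$.

By passing to subsequences and conditioning on $M$, we may assume that the noise is deterministic and satisfies condition (11) on a countable dense set of $u$. Put $a_i=[1-s_i(M)]/\kappa$, so that $a_1\to0$.

*a. The noise near its edge.* We use the standard compactness property of Pick functions, the analytic maps of the upper half-plane into its closure. Suppose a sequence of them is eventually real analytic on each compact part of an open interval $I$. If it converges on a set with an accumulation point in $(\mathbb C\setminus\mathbb R)\cup I$, then it converges locally uniformly on this domain, and the representing measures converge vaguely.

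Consider the Pick functions

$$h_q(u)=\frac{\tau_0}{2\delta}\Bigl[1+m_0-\frac{1+m_q(1+\kappa u)}{1+\kappa u}\Bigr].$$

By Eq. (10), their measures have mass $1/r$ at each $-a_i$, and all other atoms lie in $(-\infty,-1/\kappa]$. We claim that, locally uniformly on $\mathbb C\setminus(-\infty,0]$,

$$m_q(1+\kappa u)=m_0-\frac2{\tau_0}(\delta u^\gamma-\kappa u)+o(\delta).\tag{D2}$$

With $m$ in place of $m_q$, this holds for $u>0$ by regular variation of $f$, and compactness extends it to complex $u$. Condition (11) and a second use of compactness give the claim. We also obtain, for each $K>0$,

$$\frac{\#\{i:a_i\le K\}}r\to\frac{\sin\pi\gamma}{\pi(1+\gamma)}K^{1+\gamma},\qquad\frac1r\sum_i\frac1{1+a_i^2}=O(1).\tag{D3}$$

*b. Reduction to a Gaussian form.* Write $[k_1,k_2]=k_1\mathbf 1_p\oplus k_2\mathbf 1_q$, and fix $k_1=1+cm_0$ and $k_2=1+m_0$. Let $\Gamma$ be a standard Gaussian $(p+q)\times r$ matrix with blocks $\Gamma_1,\Gamma_2$. Put $A_1=(\Gamma_1^\top\Gamma_1/p)^{1/2}$ and $A_2=(\Gamma_2^\top\Gamma_2/q)^{1/2}$. We realize the Haar frames as $U=\Gamma_1A_1^{-1}/\sqrt p$ and $V=\Gamma_2A_2^{-1}/\sqrt q$, and define

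$$Z=[pk_1,qk_2]^{-1/2}\Gamma,\qquad\hat Z=[1,-1]Z,\qquad\Delta=\frac{\vartheta_0}\vartheta[k_1,k_2].$$

For fixed $y$, let $N(y)$ be the number of singular values of $W$ above $x=1+\kappa y$. On $\mathbb R^{p+q}\oplus\mathbb R^r\oplus\mathbb R^r$, consider

$$Q=\psi^\top(\mathcal M-x)\psi+2\psi^\top(Z\zeta+\hat Z\eta)-\frac{2\vartheta_0}\vartheta(\zeta+\eta)^\top A_1A_2(\zeta-\eta).$$

In the variables $w_1=A_1(\zeta+\eta)/\sqrt{k_1}$ and $w_2=A_2(\zeta-\eta)/\sqrt{k_2}$, the last two terms equal

$$2\vartheta\,\psi_1^\top UV^\top\psi_2-\frac2\vartheta(w_1-\vartheta V^\top\psi_2)^\top(w_2-\vartheta U^\top\psi_1).$$

Hence $n_+(Q)=N(y)+r$. We compare $Q$ with

$$\tilde Q_{y,b}=\psi^\top(\mathcal M-x)\psi+2\psi^\top Z\zeta-\zeta^\top Z^\top\Delta Z\zeta+2b\delta|\zeta|^2,\qquad\tilde N(y,b)=n_+(\tilde Q_{y,b}).$$

The count $\tilde N$ decreases in $y$ and increases in $b$.

For a deterministic matrix $A$, the Hanson–Wright inequality [21] and a net argument give, with probability at least $1-2e^{-r}$,

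$$\|\Gamma^\top A\Gamma-\operatorname{Tr}A\|\le C\bigl(\sqrt r\,\|A\|_{\rm HS}+r\|A\|\bigr).$$

Let $R_1=(1+\kappa-\mathcal M)^{-1}$. Then $\|R_1\|=O(1/\kappa)$, and differentiating Eq. (D2) gives $\operatorname{Tr}R_1^2=O(q\delta/\kappa)$. With Eq. (A1) for the means, we find w.h.p.

$$A_j=1+O(\sqrt\varepsilon),\quad\hat Z^\top R_1\hat Z=2+O(\delta),\quad\hat Z^\top R_1Z=O(\delta),\quad\|R_1\hat Z\|^2=O(\delta/\kappa).$$

Now substitute $\psi\mapsto\psi+R_1\hat Z\eta$. The first two terms of $Q$ become

$$\psi^\top(\mathcal M-x)\psi+2\psi^\top Z\zeta+\eta^\top\hat Z^\top R_1(\hat Z\eta+2Z\zeta)+\kappa(1-y)\bigl(2\psi^\top R_1\hat Z\eta+|R_1\hat Z\eta|^2\bigr).$$

In the third term, use $A_1A_2-A_2A_1=O(\varepsilon)$ and $A_1A_2+A_2A_1=A_1^2+A_2^2+O(\varepsilon)$, together with $Z^\top\Delta Z=(\vartheta_0/\vartheta)(A_1^2+A_2^2)$. Altogether,

$$Q=\tilde Q_{y,0}+4|\eta|^2+O(\sqrt\delta)\bigl(\kappa|\psi|^2+\delta|\zeta|^2+|\eta|^2\bigr).$$

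The variable $\eta$ contributes $r$ positive directions. For every fixed $h>0$ we conclude that w.h.p.

$$\tilde N(y+h,-h)\le N(y)\le\tilde N(y-h,h).\tag{D4}$$

*c. The limiting equation.* We discard the countably many $y$ for which some $y+a_i$ vanishes. Eliminating $\psi$ gives

$$\tilde N(y,b)=\#\{i:y+a_i<0\}+n_+(S+b),\qquad S=\Gamma^\top D\Gamma/r,\tag{D5}$$

where

$$D=\Sigma^{1/2}\bigl[(x-\mathcal M)^{-1}-\Delta\bigr]\Sigma^{1/2},\qquad\Sigma=\frac{2\kappa}{\tau_0}[c/k_1,1/k_2].$$

The two entries of $\Sigma$ sum to $2\kappa$. In a singular basis of $M$, the matrix $D$ splits into blocks of size at most two. It has eigenvalues $d_i=(y+a_i)^{-1}+O(\kappa)$ for $i\le q$, and its remaining eigenvalues are $O(\kappa)$.

For a complex parameter $\nu$, put $u=y+\nu$ and $\phi=D(1+\nu D)^{-1}$. Suppose that $u$ stays a fixed distance from all $-a_i$. Then

$$1+\nu d_i=\frac{u+a_i}{y+a_i}+O(\kappa)\tag{D6}$$

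stays away from zero. The eigenvalues of $\phi$ are $O(|u+a_i|^{-1}+\kappa)$ for $i\le q$ and $O(\kappa)$ otherwise. By Eq. (D3) and $\kappa^2=O(\varepsilon)$, both $\|\phi\|$ and $\operatorname{tr}|\phi|^2$ are bounded.

With $\Xi=(1-\nu\Sigma\Delta)^{-1}$ and $\omega=x+\nu\Xi\Sigma$, the resolvent identity and Eq. (A1) give

$$\operatorname{tr}\phi=\operatorname{tr}\bigl[\Xi^2\Sigma(\omega-\mathcal M)^{-1}-\Xi\Sigma\Delta\bigr]=\frac1{2\delta}\Bigl[\Xi_1^2\frac{1+cm_q}{k_1\omega_1}+\Xi_2^2\frac{1+m_q}{k_2\omega_2}-(\Xi_1+\Xi_2)\frac{\vartheta_0}\vartheta\Bigr].$$

Here $m_q$ is evaluated at $\sqrt{\omega_1\omega_2}=1+\kappa u+O(\kappa^2)$. Equation (D1) gives $\Xi_1+\Xi_2=2+2\delta\beta_0\nu+o(\delta)$. Inserting Eq. (D2), we find, locally uniformly for $\nu\ne0$ and $u\notin(-\infty,0]$,

$$\operatorname{tr}\phi-\frac1\nu\longrightarrow z_y(\nu):=t-(y+\nu)^\gamma+\beta_0\nu-\frac1\nu.\tag{D7}$$

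*d. Exact counts and the law of $S$.* Diagonalize $D$ and omit its zero eigenvalues. In Lemma 5 take $K_1=\nu\mathbf 1_r$ and $K_2=-\phi$, so that

$$L=\begin{pmatrix}1/\nu-\operatorname{tr}\phi&\Gamma^\top/\sqrt r\\\Gamma/\sqrt r&-D^{-1}\end{pmatrix}.$$

The Schur complement of the lower block is $S+1/\nu-\operatorname{tr}\phi$.

First let $\nu$ be real, with $u>0$, $z_y(\nu)=-b$ and $z_y'(\nu)>0$. After an $o(1)$ change of $\nu$, we have $\operatorname{tr}\phi-1/\nu=-b$ exactly. The lemma applies because $\nu^{-2}-\operatorname{tr}\phi^2\to z_y'(\nu)>0$. It gives

$$n_+(S+b)+n_+(-D)=r\mathbf 1_{\nu>0}+n_+(-\phi).$$

By Eq. (D6), corresponding eigenvalues of $D$ and $\phi$ differ in sign exactly when $y+a_i$ and $u+a_i$ do. For these indices $a_i$ is bounded, so $d_i$ has the sign of $y+a_i$. Equation (D5) becomes

$$\tilde N(y,b)=r\mathbf 1_{\nu>0}+\#\{i:u+a_i<0\}\qquad\text{w.h.p.}\tag{D8}$$

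The last term vanishes for $u>0$. The root $\nu$ persists under small changes of $(y,b)$, so Eq. (D4) yields

$$z_y(\nu)=0,\quad z_y'(\nu)>0,\quad y+\nu>0\qquad\Longrightarrow\qquad N(y)=r\mathbf 1_{\nu>0}\quad\text{w.h.p.}\tag{D9}$$

Next let $\operatorname{Im}\nu>0$ and $\operatorname{Im}z_y(\nu)>0$. Such $\nu$ form an open set containing all small positive multiples of $\mathrm i$. The lemma applies because

$$\operatorname{Im}(\operatorname{tr}\phi-1/\nu)=\operatorname{Im}\nu\,\bigl(|\nu|^{-2}-\operatorname{tr}|\phi|^2\bigr).$$

It gives $\operatorname{tr}(S-z_y(\nu))^{-1}\to\nu$ in probability. The eigenvalue law of $S$ therefore converges vaguely, in probability, to a nonzero deterministic measure $\pi_y$. By analytic continuation, its transform $\nu(z)=\int(\lambda-z)^{-1}\mathrm d\pi_y(\lambda)$ satisfies

$$z_y(\nu(z))=z\qquad(\operatorname{Im}z>0).\tag{D10}$$

The rescaled gap is the length of the interval $\mathcal J=\{y:N(y)=r\}$, which we now determine.

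*e. The case $\gamma<1$.* Put $w=u^\gamma$. The real roots of $z_y$ with $u>0$ are given by

$$\nu=\frac1{t-w},\qquad y=\Psi(w):=w^{1/\gamma}-\frac1{t-w},$$

and $z_y'(\nu)>0$ is equivalent to $\Psi'(w)>0$. On $(0,t)$ this condition reads $w^{1/\gamma-1}(t-w)^2>\gamma$. By log-concavity it defines an interval, which is nonempty exactly when $t>t_\gamma$. Its image $\mathcal I$ under $\Psi$ has length $\mathcal G(t)$. By Eq. (D9), each point of $\mathcal I$ lies in $\mathcal J$ w.h.p.

The interval $\mathcal J$ lies in a fixed compact set w.h.p. Indeed, a large $w>t$ in Eq. (D9) gives $N(\Psi(w))=0$. Equations (D3)–(D5) give $N(y)>r$ for sufficiently negative $y$.

Fix a non-discarded $y\notin\mathcal I$ and $h\in(0,1)$. We show that w.h.p. $\mathcal J$ does not contain $[y-h,y+h]$. By Eq. (D3), there is a $K$ such that at least $4r$ indices satisfy $|y|+2\le a_i\le K$. Replace $y$ by $y\mp h/2$ in the corresponding eigendirections of $\mathcal M$ only. This changes $S$ by $\pm r^{-1}\sum_ic_i\mathbf g_i\mathbf g_i^\top$, where the $c_i>0$ are bounded below and the $\mathbf g_i\in\mathbb R^r$ are independent standard Gaussian vectors.

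This sum is at least $2b\,\mathbf 1_r$ w.h.p., for some fixed $b\in(0,h/2)$. Using Eq. (D4) with $b$ in place of $h$, and monotonicity of the forms, we obtain

$$N(y-h)\ge\tilde N(y-h/2,-b)\ge\tilde N(y,b)\ge\tilde N(y,-b)\ge\tilde N(y+h/2,b)\ge N(y+h).$$

Suppose that $N(y-h)=N(y+h)=r$ with probability bounded below along a subsequence. On these events, $\tilde N(y,0)=r$ and $S$ has no eigenvalue in $(-b,b)$. Hence $\pi_y((-b,b))=0$, and $\nu(z)$ is real analytic on $(-b,b)$ with positive derivative.

By Eq. (D10), $\nu(z)\ne0$ on this interval and the boundary value of $(y+\nu(z))^\gamma$ is real. Since $\gamma<1$, this forces $y+\nu(z)\ge0$, and monotonicity makes the inequality strict. The chain rule gives $z_y'(\nu(0))>0$. If $\nu(0)>0$, then $y\in\mathcal I$. If $\nu(0)<0$, then $\tilde N(y,0)=0$ w.h.p. by Eq. (D8). Both are contradictions.

Applying these statements on a finite grid of arbitrarily small mesh shows that $|\mathcal J|\to|\mathcal I|$. This proves Eq. (12).

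*f. The case $\gamma=1$.* Now $z_y(\nu)=t-y-(1-\beta_0)\nu-1/\nu$. By Eq. (D10), $\pi_y$ is the semicircle law with center $t-y$ and variance $1-\beta_0$. Put $y_*=t-2\sqrt{1-\beta_0}$. For $y>y_*$, this law charges the negative half-line, while the first term of Eq. (D5) is $o(r)$. Equation (D4) gives $N(y)<r$ w.h.p.

For $y<y_*$, the function $z_y$ has a unique root in $0<\nu<(1-\beta_0)^{-1/2}$, and $z_y'>0$ there. As $y$ increases to $y_*$, the value $u=t-1/\nu+\beta_0\nu$ increases from $-\infty$ to $t-t_c$. Where $u>0$, Eq. (D9) gives $N(y)=r$ w.h.p.

Where $u<0$, we claim that $N(y)\ge r+1$ w.h.p. Fix $K>|u|+|y|+1$. In $\tilde Q$, lower to $1-K\kappa$ each eigenvalue $s_i(M)$ of $\mathcal M$ with $i\ge2$ and $a_i<K$, leaving all other eigenvalues unchanged. This can only decrease $\tilde N$.

By Eq. (D3), only $o(r)$ blocks of $D$ change, so Eq. (D7) persists for nonreal $\nu$. Compactness of the Pick functions $-\operatorname{tr}\phi$ extends it to $-K<y+\nu<0$, where $y+\nu$ now stays away from all $-a_i$. The derivation of Eq. (D8) therefore applies to the modified form. Its last term equals one, from $i=1$. Equation (D4) proves the claim.

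The upper end of $\mathcal J$ thus tends to $y_*$. If $t\le t_c$, so does the lower end. If $t>t_c$, the lower end tends to the point where $u=0$, namely $y=-2/(t+\sqrt{t^2+4\beta_0})$. This proves Eq. (13). ∎

## Appendix E: Details on White Noise

Set $\sigma=1$. The Marchenko–Pastur law has $E=1+\sqrt c$, $m_0=1/\sqrt c$ and $\tau_0=\sqrt c$. With $z=x^2$, its transform solves

$$P(m):=T(m)-zm=c(m-m_0)^2-(z-E^2)m=0.$$

Hence $\theta^2=1/m$ and $f(u)\sim E\sqrt{u/(2\sqrt c)}$. It follows that

$$\gamma=\tfrac12,\qquad\delta\sim\tfrac12E^{2/3}\varepsilon^{1/3},\qquad E\kappa\sim\tfrac12\sqrt c\,E^{1/3}\varepsilon^{2/3}.$$

Corollary 4 follows from Theorem 3 once we verify condition (11). Note that $q\kappa^{3/2}$ is of order $r$.

*a. Gaussian entries.* Johnstone's theorem [22] gives $s_1(M)-E=O(q^{-2/3})=o(\kappa)$ in probability. For the second condition we use a loop equation for moments, in the manner of Ref. [23].

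The eigenvalues of $M^\top M$ have a density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(p-q-1)/2}e^{-p\lambda_i/2}$. Integration by parts along the vector field $\lambda_i/(z-\lambda_i)$ gives, for a bounded smooth function $F$ with bounded derivatives,

$$\mathbb E[P(m_q)F]=-\frac z{pq}\,\mathbb E\sum_i\Bigl[\frac{\lambda_iF}{(z-\lambda_i)^2}+\frac{2\lambda_i\,\partial_iF}{z-\lambda_i}\Bigr].$$

Take $z=E^2(1+\kappa u)^2$ with $\operatorname{Im}u>0$, and $F=\overline{P(m_q)}$. Put $w=(m_q-m_0)/\sqrt\kappa$ and $\Pi=|P(m_q)|/\kappa$. Then

$$|w|^2\le C(1+\Pi),\qquad|P'(m_q)|\le C\sqrt\kappa\,(1+|w|),\qquad\frac1q\sum_i\frac{\lambda_i}{|z-\lambda_i|^2}=\frac{|\operatorname{Im}m_q|}{\operatorname{Im}z}\le\frac{C|w|}{\sqrt\kappa}.$$

Since $\partial_im_q=z/[q(z-\lambda_i)^2]$, the loop equation yields

$$\mathbb E\Pi^2\le\frac Cr\,\mathbb E\bigl[|w|\Pi\bigr]+\frac C{r^2}\,\mathbb E\bigl[|w|(1+|w|)\bigr]\le\frac Cr\bigl(1+\mathbb E\Pi^2\bigr).$$

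Thus $\Pi\to0$ in probability, and $w^2\to2E^2m_0u/c$. The inequality $\operatorname{Im}w<0$ selects the root. The quantity $(m-m_0)/\sqrt\kappa$ has the same limit, so $m_q-m=o(\sqrt\kappa)=o(\delta)$.

*b. Other entry laws.* For entries with all moments finite, the local Marchenko–Pastur law and eigenvalue rigidity [24] state that, for every $h>0$ and at the points in condition (11), w.h.p.

$$|m_q-m|\le\frac{q^h}{q\kappa},\qquad|s_1(M)-E|\le q^{h-2/3}.$$

These bounds are $O(q^h\delta/r)$ and $O(q^h\kappa/r^{2/3})$. For $r\ge q^a$ and $h<2a/3$, condition (11) follows. ∎
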